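# A Wilks Inequality for the Mean of a Nonparametric Mixture under Nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the profile likelihood interval for a population mean when each unit has a latent propensity to respond and the mixing distribution is nonparametric. Depending on the design, the mean may be unidentified, estimable more slowly than any power of $n$, or estimable at the root-$n$ rate. We prove that the $\chi^2_1$ cutoff is asymptotically valid throughout this range, uniformly in the number of callbacks, if the mixing distribution satisfies Szegő's condition. For censored samples, the length of the 95% interval is asymptotically at most 1.4 times the expected length of any honest interval. The reason is that the cone of positive measures is, locally, centrally symmetric about such a distribution. Without a condition of this kind, any fixed cutoff can fail.

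*Some key words:* Empirical Bayes; nonresponse; partial identification; profile likelihood; Szegő condition.

## 1 Introduction

This paper asks whether the likelihood, with its usual cutoff, gives a correct confidence interval for a functional of a mixing distribution that is poorly identified or not identified at all. Let $G$ be the law of a latent variable $\theta$ and let $\eta_G=E_G\,\eta(\theta)$. Let $\ell(Q)$ be the log-likelihood of a candidate mixing distribution $Q$, based on $n$ observations. For samples with nonresponse, Greenshtein and Ritov (2026) proposed the interval

$$\mathcal C_n=\{\eta_Q:\ \ell(Q)\ge\max\ell-\tau^2/2\},\qquad \tau=\Phi^{-1}(1-\alpha/2).\tag{1}$$

It has no tuning parameter, and it contains $\eta_{\hat G}$ for every semiparametric maximum likelihood estimator (SPMLE) $\hat G$. They motivate the cutoff by Wilks's theorem and study the interval by simulation, without proving that it covers.

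Wilks's theorem does not settle the matter. When the number of possible outcomes is infinite or grows with $n$, the constraint $Q\ge0$ stays active however large the sample is. The next example shows that the effect of active constraints depends on their shape.

**Example 1.** Observe $Z\sim N(\mu,I_m)$ with true mean $\mu=0$, and test $\sum_j\mu_j=0$. Under the constraints $\mu_j\ge0$, the likelihood ratio statistic is $\sum_j(Z_j)_+^2$, whose mean is $m/2$. Under the constraints $|\mu_j|\le1$, a positive fraction of the constraints is again active. Yet the statistic is now stochastically no larger than $\chi^2_1$ for every $m$, because the parameter set is symmetric about the truth (Lemma 7).

The constraint $Q\ge0$ looks like the first case. We show that it acts like the second. It follows that (1) is valid and has nearly optimal length. The proof needs neither a rate of convergence nor a limit distribution. To our knowledge, it gives the first $\chi^2_1$ calibration of the likelihood ratio for a functional of an infinite-dimensional mixture that is not estimable at the root-$n$ rate.

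Profile likelihoods for functionals of a mixing distribution are discussed by Lindsay (1995), and for the species problem by Wang and Lindsay (2005). Murphy and van der Vaart (1997) obtain $\chi^2$ limits for root-$n$ estimable parameters, including some in mixture models. Banerjee and Wellner (2001) find a nonstandard limit for the value of a monotone function, using the explicit form of the isotonic estimator. In Gaussian and Poisson mixtures, Zhang and Volgushev (2026) show that the likelihood ratio for the whole of $G$ diverges unless $G$ has finite support. Thus the statistic behind (1) is in general a difference of two divergent terms.

In econometrics, Chen, Christensen and Tamer (2018) justify the $\chi^2_1$ cutoff for a class of partially identified models with a finite-dimensional reduced form. That is the situation here when the number of callbacks is fixed, and it is the easy case of our theorem. For constrained Gaussian inverse problems, the general validity of the $\chi^2_1$ cutoff was the Burrus conjecture, which was disproved by Batlle et al. (2023).

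There are also results on estimation by the SPMLE and on other intervals. Lambert and Tierney (1984) prove asymptotic normality of fitted Poisson probabilities. Han, Martínez León and Qian (2026) show that a plug-in predictor of new species is rate optimal up to logarithmic factors. Ignatiadis and Wager (2022) construct empirical Bayes intervals from a confidence set for the whole marginal law, or from affine estimators with a bound on their bias.

## 2 Preliminaries

### 2.1 Basic definitions

A unit has an answer $X\in\{1,\dots,S\}$ and a response record $K\in\{0,1,\dots\}$, where $K=0$ means nonresponse. Its latent variable is $\theta=(x,s)\in\Theta=I\times\{1,\dots,S\}$, where $I=[a,b]$ and $a<b$. Given $\theta$, we have $X=s$, and $K$ has a known law $P(k\mid x)$. The likelihood is maximized over all distributions on $\Theta$, so answers may be missing not at random.

Greenshtein and Ritov take the second coordinate of $\theta$ to be a vector of answer probabilities, with $X$ and $K$ conditionally independent. The two formulations generate the same laws of $(X,K)$, and hence the same interval for the parameters below.

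For a signed measure $\nu$ on $\Theta$, let $\nu_s$ be its restriction to category $s$, $|\nu|$ its variation measure, and $\|\nu\|$ its total variation. Put

$$f_\nu(s,k)=\int P(k\mid x)\,d\nu_s(x),\qquad f_\nu(\emptyset)=\sum_s f_\nu(s,0).$$

In a *truncated* sample we see $n$ independent respondents, and the set $\mathcal Y$ of observable cells consists of the pairs $(s,k)$ with $k\ge1$. In a *censored* sample we draw $n$ independent units and also count the nonrespondents, so $\mathcal Y$ contains $\emptyset$ as well. Cells that are impossible under the design are omitted. With cell counts $N_y$,

$$\ell(Q)=\sum_{y\in\mathcal Y}N_y\log\frac{f_Q(y)}{\sum_{y'\in\mathcal Y}f_Q(y')}.$$

The parameter is $\eta_G=E_G\,h(X,K)$, that is, $\eta(\theta)=E(h(X,K)\mid\theta)$.

A finite positive measure on $I$ is a *Szegő measure* if the density $g$ of its absolutely continuous part satisfies

$$\int_a^b\frac{\log g(x)}{\sqrt{(x-a)(b-x)}}\,dx>-\infty.$$

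**Assumption 1.** The true $G$ does not depend on $n$, and each $G_s$ is a Szegő measure.

This plays the role of the interior point condition in Wilks's theorem. It requires no smoothness and no upper bound, and it allows an arbitrary singular part. It holds, for example, if each $G_s$ dominates a positive multiple of some beta distribution on $I$.

**Assumption 2.** The function $h$ may depend on $n$, but $|h|\le1$ and $\operatorname{Var}_G\eta(\theta)\ge v_0$ for a fixed $v_0>0$.

Up to scaling, this holds for any fixed nonconstant function of $X$.

### 2.2 Classical tools: a brief review

We use the following results. For (a) and (b) see Simon (2005), and for (c) see Duren (1970).

**(a)** Let $\varphi_j$ be the orthonormal polynomials of a measure on the unit circle whose absolutely continuous part has a log-integrable density. Then $\sum_j|\varphi_j(\zeta)|^2$ converges uniformly on compact subsets of the open disc (Szegő).

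**(b)** A strictly positive even trigonometric polynomial equals $|q(e^{i\vartheta})|^2$ for a real polynomial $q$ with no zeros in the closed disc (Fejér–Riesz).

**(c)** For a signed measure $\nu$ on the circle, let $H_\nu(\zeta)=\int\frac{e^{i\vartheta}+\zeta}{e^{i\vartheta}-\zeta}\,d\nu$. It belongs to the Hardy space $H^{1/2}$, and $\int|H_\nu(e^{i\vartheta})|^{1/2}d\vartheta\le C\|\nu\|^{1/2}$. An $H^{1/2}$ function with bounded boundary values is bounded. A bounded analytic $H$ with $H(0)$ real equals $H_\nu$ for $d\nu=\operatorname{Re}H\,d\vartheta/2\pi$. If $0\le w\le1$ is log-integrable, the *outer function* $\exp H_{\log w\,d\vartheta/2\pi}$ is bounded by one and has boundary modulus $w$.

**(d)** For a function that is affine in each of two variables ranging over convex sets, and continuous in the first on a compact set, the maximum over the first and the infimum over the second can be interchanged (Fan, 1953).

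**(e)** The uniform empirical process can be coupled with a Brownian bridge with uniform error $O_P(n^{-1/2}\log n)$ (Komlós, Major and Tusnády, 1975).

**(f)** A 1-Lipschitz function of a standard normal vector exceeds its median by more than $\tau$ with probability at most $1-\Phi(\tau)$ (Borell, 1975).

### 2.3 Overview

For the two designs of Section 3 we prove the following.

1. A small perturbation of a Szegő measure that preserves positivity can be reversed, with a small relative error, by another such perturbation (Lemma 1, Section 4.1).
2. Essentially, the positivity constraint competes with the data in only a bounded number of directions (Lemma 5, Section 4.2).
3. Each endpoint of $\mathcal C_n$ errs with asymptotic probability at most $\alpha/2$, for censored and truncated samples, uniformly in the number of callbacks (Theorem 1, Section 4.4).
4. For censored samples, the length of $\mathcal C_n$ is within an explicit constant of the best possible, and every SPMLE attains the local two-point rate with no logarithmic loss (Theorem 2, Section 4.5).
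5. Without Assumption 1 the coverage can be arbitrarily close to zero. Mixing synthetic units into a censored sample restores it at every $G$ (Section 4.6).

## 3 Examples

The first design is the repeated-attempt survey of Greenshtein and Itskov (2018).

**Example 2 (callbacks).** A unit is approached until it answers, at most $\kappa$ times, and each attempt fails with probability $x$. Here $0\le a<b<1$, and

$$P(k\mid x)=(1-x)x^{k-1}\quad(1\le k\le\kappa),\qquad P(0\mid x)=x^\kappa.$$

We let $\kappa=\kappa_n\in\{1,2,\dots,\infty\}$ be an arbitrary sequence.

The second design is the Poisson sampling scheme considered by Greenshtein and Ritov, with one answer for each unit.

**Example 3 (Poisson contacts).** A unit is met $K\sim Po(x)$ times, and its answer is recorded if $K\ge1$. Here $0<a<b<\infty$, and we set $\kappa=\infty$. For a truncated sample and $h=1\{K=0\}$, the parameter is the fraction of unseen species. If rates arbitrarily close to zero are allowed, no informative upper confidence limit for the number of species exists (Mao and Lindsay, 2007).

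In both designs,

$$P(k\mid x)=c_k\,x^{k-1}\psi(x),\qquad 1\le k\le\kappa,$$

where $\psi$ is positive on $I$ and vanishes at a point $x_*\notin I$. For callbacks, $c_k=1$, $\psi(x)=1-x$ and $x_*=1$. For Poisson contacts, $c_k=1/k!$, $\psi(x)=xe^{-x}$ and $x_*=0$.

## 4 On the asymptotics of the profile likelihood

Assumptions 1 and 2 are in force until Section 4.6. The positive constants $c,C$ may change from line to line, and do not depend on $n$, $\kappa$ or $h$.

### 4.1 Local symmetry at a Szegő measure

The two lemmas of this section do not involve the design. For a signed measure $\nu$ on $I$, let $F_\nu(z)=\int(z-x)^{-1}d\nu(x)$. The map

$$z=\frac{a+b}2+\frac{b-a}4\Bigl(\zeta+\frac1\zeta\Bigr)$$

takes the unit disc onto the complement of $I$, with $\zeta=0$ going to $\infty$. We use it to identify functions of $z$ with functions of $\zeta$, and measures on $I$ with conjugation-invariant measures on the circle. Szegő measures then become measures with a log-integrable density.

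Fix $\rho\in(0,1)$. A *multiplier* is a bounded analytic function $R$ on $|\zeta|<\rho$ with real Taylor coefficients. Its supremum norm is denoted $\|R\|$.

**Lemma 1.** *Let $\mu$ be a Szegő measure. Suppose that $\mu+\nu_n\ge0$ and $\mu+\nu_n\to\mu$ weakly. Then, for large $n$, there are signed measures $\nu_n'$ on $I$ and multipliers $R_n$ such that*

$$\mu+\nu_n'\ge0,\qquad F_{\nu_n'}=-R_nF_{\nu_n},\qquad\|R_n-1\|\to0.$$

One cannot simply take $\nu_n'=-\nu_n$, since $\mu+\nu_n$ may be discrete, as an SPMLE typically is. For the arcsine law the lemma follows from a classical fact: by the exponential representation in Krein and Nudelman (1977), $F_\mu^2/F_{\mu+\nu_n}$ is again the transform of a positive measure on $I$. For general $\mu$ we argue by duality.

*Proof.* We may assume that $\mu$ has mass one. Fix $\delta\in(0,1)$. Let $\mathcal B$ be the set of multipliers of norm at most $\delta$. It is convex, and compact under locally uniform convergence. Let $\Gamma$ be the ellipse $|\zeta|=\rho/2$, oriented positively in $z$. For $E\in\mathcal B$ and a real polynomial $P(z)$, define

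$$L_E(P)=(1+\delta)\int P\,d\mu-\frac1{2\pi i}\oint_\Gamma P\,(1-E)\,F_{\nu_n}\,dz.$$

We claim that, for all large $n$, every $P\ge0$ on $I$ with $\int P\,d\mu=1$ has some $E\in\mathcal B$ with $L_E(P)\ge0$.

By (b), $P(z)+\delta/2=q(\zeta)q(1/\zeta)$, where $q$ has no zeros in the closed disc. By the minimum modulus principle, $|q|\ge\sqrt{\delta/2}$ there. Also $\int|q|^2d\mu=1+\delta/2\le2$.

By (a), choose $m$, depending only on $\mu,\rho,\delta$, such that $\sum_{j\ge m}|\varphi_j|^2\le\delta^3/16$ on $|\zeta|\le\rho$. Write $q=q_0+q_1$, where $q_0$ is the projection of $q$ in $L^2(\mu)$ on the polynomials in $\zeta$ of degree less than $m$. Both parts have real coefficients. By Cauchy–Schwarz, $|q_1|^2\le\delta^3/8$ on $|\zeta|\le\rho$. Hence $E=2q_1/q$ belongs to $\mathcal B$.

Now change the sign of $q_1$, and put

$$\tilde P(z)=(q_0-q_1)(\zeta)\,(q_0-q_1)(1/\zeta).$$

This is a polynomial in $z$, and it is nonnegative on $I$. By orthogonality, $\int\tilde P\,d\mu=1+\delta/2$. Since $1-E=(q_0-q_1)/q$, we have

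$$P(1-E)=-\tilde P+M,\qquad M=2(q_0-q_1)(\zeta)\,q_0(1/\zeta)-\tfrac\delta2(1-E).$$

The degree and norm of $q_0$ are bounded, so $M$ is bounded on $\Gamma$ by a constant that does not depend on $P$. Moreover $F_{\nu_n}\to0$ uniformly on $\Gamma$. Using $\nu_n\ge-\mu$, we obtain, uniformly in $P$,

$$L_E(P)=1+\delta+\int\tilde P\,d\nu_n+o(1)\ \ge\ 1+\delta-\int\tilde P\,d\mu+o(1)=\delta/2+o(1).$$

This proves the claim.

By (d), a single $E\in\mathcal B$ satisfies $L_E(P)\ge0$ for all $P\ge0$ on $I$. Therefore $L_E/(1+\delta)$ is integration against a positive measure $\mu+\nu_n'$ on $I$. Comparing Laurent coefficients at infinity gives $F_{\nu_n'}=-RF_{\nu_n}$ with $R=(1-E)/(1+\delta)$, and $\|R-1\|\le2\delta$. Finally, let $\delta\to0$ slowly with $n$. ∎

The second lemma replaces any perturbation by one with a bounded density. It uses truncation by an outer function, a standard device in the interpolation of Hardy spaces; see Kisliakov (1999).

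**Lemma 2.** *Let $\mu_1,\dots,\mu_S$ be Szegő measures and let $\epsilon>0$. There is $\lambda<\infty$ with the following property. Whenever $\sum_s\|\nu_s\|\le1$, there are signed measures $\nu_s'$ and a single multiplier $R$ such that*

$$|\nu_s'|\le\lambda\mu_s,\qquad F_{\nu_s'}=RF_{\nu_s},\qquad\|R-1\|\le\epsilon.$$

*Proof.* We have $H_\nu(\zeta)=\frac{b-a}4(\zeta^{-1}-\zeta)F_\nu(z)$, so we may work with $H_\nu$. Let $w$ be the minimum of 1 and the densities of the $\mu_s$ with respect to $d\vartheta/2\pi$. Let $H=\sum_s|H_{\nu_s}|$ on the circle, and let $R$ be the outer function with modulus $\min(1,\lambda w/H)$. This modulus is even, so $R$ has real coefficients. By (c),

$$\int\bigl|\log|R|\bigr|\,d\vartheta\le2\lambda^{-1/4}\int H^{1/2}d\vartheta+\int\log^+\frac1{\sqrt\lambda\,w}\,d\vartheta.$$

The right side tends to zero as $\lambda\to\infty$, uniformly in the $\nu_s$. Hence $\|R-1\|\le\epsilon$ for large $\lambda$. The function $RH_{\nu_s}$ is in $H^{1/2}$ and has boundary modulus at most $\lambda w$. By (c), it equals $H_{\nu_s'}$ for a measure with an even density bounded by $\lambda w$. ∎

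### 4.2 Local coordinates for censored and truncated samples

In the truncated case, multiply every $f_\nu$ by the factor $1/P_G(K\ge1)$. This factor lies in $[1,1/\min_I\psi]$ and affects only constants, so we suppress it. Writing $f=f_G$, we now have $\sum_{\mathcal Y}f(y)=1$ in both cases.

Put

$$m_k(\nu_s)=\int x^{k-1}\psi\,d\nu_s,\qquad F_{\nu,s}=F_{\psi\nu_s}=\sum_{k\ge1}m_k(\nu_s)z^{-k}.$$

Then $f_\nu(s,k)=c_km_k(\nu_s)$ for $1\le k\le\kappa$. The missing mass $f_\nu(s,0)$ equals $\sum_{k>\kappa}m_k(\nu_s)$ for callbacks and $-F_{\nu,s}(0)$ for Poisson contacts.

Since $b$ is in the support of $G_s$, we have $m_k(G_s)=b^ke^{-o(k)}$. Chebyshev's association inequality gives $m_{k+j}m_1\ge m_km_{j+1}$ for these moments. Hence the weights $w_k=m_k(G_s)/c_k$ satisfy

$$w_k/w_{k+j}\le Cr^{-2j}\qquad(k\ge1,\ j\ge0)\tag{2}$$

for some $r>b$. For callbacks take $r\in(b,\sqrt b)$. For Poisson contacts any $r>b$ will do, because $c_{k+j}/c_k\le1/j!$. Fix $r_0\in(b,r)$, and choose $\rho$ so that the region $|\zeta|<\rho$ contains $x_*$ and $\{|z|\ge r_0\}$.

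Let $L=\lceil C_0\log n\rceil$ for callbacks and $L=\lceil C_0\log n/\log\log n\rceil$ for Poisson contacts, and let $D=\min(\kappa,L)$. Call the cells with $k>L$ *remote*. For callbacks with $\kappa>L$, the cells $(s,0)$ and $\emptyset$ are also called remote. From $|m_k(\nu_s)|\le b^{k-1}\|\nu\|$ we see that, for $C_0$ and $n$ large,

$$\sum_{\rm remote}f_\nu^2/f\le n^{-2}\|\nu\|^2,\qquad\sum_{\rm remote}|f_\nu|\le n^{-2}\|\nu\|.\tag{3}$$

Let $\mathcal Y_n$ consist of the $O(\log n)$ observable cells that are not remote. Define

$$u(\nu)=\Bigl(\sqrt n\,f_\nu(y)/\sqrt{f(y)}\Bigr)_{y\in\mathcal Y_n},\qquad t(\nu)=\int(\eta-\eta_G)\,d\nu.$$

Let $u_s(\nu)$ be the part of $u(\nu)$ indexed by $(s,1),\dots,(s,D)$, so that $|u_s(\nu)|^2=n\sum_{k\le D}m_k(\nu_s)^2/w_k$. Call $\nu$ *admissible* if $G+\nu\ge0$; the total mass is not restricted. The cells $(s,1)$ control the mass of $G+\nu$, and so

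$$\nu\text{ admissible and }|u(\nu)|\le\sqrt n\quad\Longrightarrow\quad\|\nu\|\le C.\tag{4}$$

**Lemma 3.** *If $F_{\nu',s}=RF_{\nu,s}$ for a multiplier $R$, then $|u_s(\nu')|\le C\|R\|\,|u_s(\nu)|$. If $(s,0)$ is not remote, then also*

$$|f_{\nu'}(s,0)-R(x_*)f_\nu(s,0)|\le C\|R\|\sqrt{f(s,0)/n}\;|u_s(\nu)|.$$

*Proof.* Expand $R=\sum_{j\ge0}\alpha_jz^{-j}$, where $|\alpha_j|\le\|R\|r_0^j$. Then $m_k(\nu_s')=\sum_{j<k}\alpha_jm_{k-j}(\nu_s)$. By (2), a shift by $j$ places has norm at most $Cr^{-j}$ in the weighted norm defining $|u_s|$. Summing over $j$ gives the first bound.

For Poisson contacts, the left side of the second bound is zero. For callbacks, it is the absolute value of $\sum_j\alpha_j\sum_{(\kappa-j)_+<k\le\kappa}m_k(\nu_s)$. By Cauchy–Schwarz and (2), the inner sum is at most

$$n^{-1/2}|u_s(\nu)|\Bigl(\sum_{k>(\kappa-j)_+}w_k\Bigr)^{1/2}\le Cr^{-j}\sqrt{f(s,0)/n}\;|u_s(\nu)|$$

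in absolute value. Sum over $j$ again. ∎

We can now reverse the fitted probabilities approximately, while reversing the sign of $t$ exactly.

**Lemma 4.** *Suppose that $D\to\infty$, and fix $B<\infty$. For each admissible $\sigma$ with $|u(\sigma)|\le B$, there are an admissible $\sigma'$ and $\gamma\in(0,1]$ such that*

$$t(\sigma')=-\gamma\,t(\sigma),\qquad\gamma=1-o(1),\qquad|u(\sigma')+u(\sigma)|=o(1).$$

*This holds for large $n$, uniformly in $\sigma$.*

*Proof.* It is enough to consider an arbitrary sequence $\sigma=\sigma^{(n)}$. Each fixed moment of $\psi\sigma_s$ is $O(n^{-1/2})$, so $\psi(G_s+\sigma_s)\to\psi G_s$ weakly. Lemma 1 gives an admissible $\tilde\sigma$ with $F_{\tilde\sigma,s}=-R_sF_{\sigma,s}$ and $\|R_s-1\|\to0$.

Let $\gamma_1=\min\{1,R_1(x_*),\dots,R_S(x_*)\}$ and $\bar\sigma_s=\gamma_1\tilde\sigma_s/R_s(x_*)$. Then $\bar\sigma$ is admissible. The measure $\nu=\bar\sigma+\gamma_1\sigma$ satisfies

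$$F_{\nu,s}=\gamma_1\bigl(1-R_s/R_s(x_*)\bigr)F_{\sigma,s}.$$

This multiplier has norm $o(1)$ and vanishes at $x_*$. By Lemma 3, $|u(\nu)|=o(1)$. By Lemma 3, (3) and (4), $\sum_{s,\,k\ge0}|f_\nu(s,k)|=o(n^{-1/2})$. Since $|h|\le1$, it follows that $t(\nu)=o(n^{-1/2})$.

To remove this remainder, let $d\nu^0=(\eta-\eta_G)\,dG$. Then $t(\nu^0)\ge v_0$, $|\nu^0|\le2G$ and $|u(\nu^0)|\le2\sqrt n$. Put $\epsilon=-t(\nu)/t(\nu^0)=o(n^{-1/2})$. The conclusion holds with

$$\sigma'=\frac{\bar\sigma+\epsilon\nu^0}{1+2|\epsilon|},\qquad\gamma=\frac{\gamma_1}{1+2|\epsilon|}.\qquad∎$$

Lemma 4 applies only to bounded $|u(\sigma)|$, whereas the SPMLE fits noise in a growing number of directions. The next lemma closes this gap. Apart from a few, each direction is either almost unconstrained or almost frozen.

**Lemma 5.** *There are an orthonormal basis $(e_j)$ of $\mathbb R^{\mathcal Y_n}$, numbers $d_j\ge0$, and a constant $\beta>0$ independent of $n$ and $\kappa$, with the following properties.*

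*(i) Each interval $(d,2d]$, $d>0$, contains at most $C$ of the $d_j$.*

*(ii) If $d_j\ge1$, there is $\nu^{(j)}$ with $|\nu^{(j)}|\le Cd_j^{-\beta}G$ and $|u(\nu^{(j)})-e_j|\le d_j^{-\beta}$.*

*(iii) If $d_j\le1$, then $|\langle e_j,u(\nu)\rangle|\le Cd_j^\beta(\|\nu\|+|u(\nu)|)$ for every signed measure $\nu$.*

*Proof.* Define $T:L^2(G)\to\mathbb R^{\mathcal Y_n}$ by $Tg=u(gG)$. Let $d_j$ and $e_j$ be its singular values and left singular vectors.

(i) First omit the cell $\emptyset$. Then $T$ is a direct sum of $S$ blocks, with

$$T_s^*v=\sqrt n\,\psi(x)\sum_{k\le D}v_kx^{k-1}/\sqrt{w_k}.$$

If $v_1=\dots=v_m=0$, then $T_s^*v=x^m\,T_s^*v'$, where $v_k'=v_{k+m}\sqrt{w_k/w_{k+m}}$ for $k\le D-m$ and $v'_k=0$ otherwise. By (2), $|v'|\le Cr^{-m}|v|$. By the Courant–Fischer theorem, moving $m$ places down the ordered singular values of a block multiplies them by at most $C(b/r)^m$. This is less than $1/2$ for a fixed $m$, so each block has at most $m$ singular values in $(d,2d]$. Restoring one row changes the count by at most one, by interlacing.

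For (ii) and (iii) we first show that, for some constant $p>0$, every $\nu$ and every $\epsilon\in(0,1]$ admit a $\nu'$ with

$$|\nu'|\le C\epsilon^{-p}\|\nu\|\,G,\qquad|u(\nu-\nu')|\le\epsilon\,|u(\nu)|.\tag{5}$$

Apply Lemma 2 to the measures $\psi G_s$ and $\psi\nu_s/\|\nu\|$, and Lemma 3 to the multiplier $1-R$. Because $R$ is common to all categories, the terms $(1-R(x_*))f_\nu(s,0)$ add up to $(1-R(x_*))f_\nu(\emptyset)$, so the cell $\emptyset$ is controlled too. Thus, for a fixed $\lambda$, there is $\nu'$ with $|\nu'|\le\lambda\|\nu\|G$ and $|u(\nu-\nu')|\le|u(\nu)|/2$.

Repeat this with the residual $\nu-\nu'$, whose total variation is at most $(1+\lambda)\|\nu\|$. After $M$ steps, the accumulated measure is bounded by $(1+\lambda)^M\|\nu\|G$ and the relative error is at most $2^{-M}$. This gives (5) with $p=\log_2(1+\lambda)$. Put $\beta=1/(1+p)$.

(ii) We have $e_j=Tg$ for some $g$ of norm $1/d_j$. Apply (5) to $\nu=gG$ with $\epsilon=d_j^{-\beta}$.

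(iii) By (5), $|\langle e_j,u(\nu)\rangle|\le Cd_j\epsilon^{-p}\|\nu\|+\epsilon|u(\nu)|$. Take $\epsilon=d_j^\beta$, or let $\epsilon\to0$ if $d_j=0$. ∎

### 4.3 The Gaussian approximation

For admissible $\nu$, define the concave function

$$\tilde\ell(\nu)=\sum_{y\in\mathcal Y}\Bigl\{N_y\log\Bigl(1+\frac{f_\nu(y)}{f(y)}\Bigr)-nf_\nu(y)\Bigr\}.$$

For a probability measure $Q$, we have $\max_{c>0}\tilde\ell(cQ-G)=\ell(Q)-\ell(G)$, and $t(cQ-G)$ has the sign of $\eta_Q-\eta_G$. We may therefore maximize $\tilde\ell$ instead of $\ell$. This also shows that $\mathcal C_n$ is an interval, being a continuous image of a convex set. Let

$$\Psi_Z(\nu)=\langle Z,u(\nu)\rangle-|u(\nu)|^2/2.$$

**Lemma 6.** *The sample can be coupled with a centered normal vector $Z\in\mathbb R^{\mathcal Y_n}$, with covariances $\delta_{yy'}-\sqrt{f(y)f(y')}$, so that*

$$\sup\{|\tilde\ell(\nu)-\Psi_Z(\nu)|:\ \nu\text{ admissible},\ |u(\nu)|\le\log n\}=o_P(1).$$

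*With probability tending to one, both functions are below $-(\log n)^2/4$ at all other admissible $\nu$.*

*Proof.* Let $\nu$ be admissible with $|u(\nu)|\le\log n$, and put $\epsilon_y=f_\nu(y)/f(y)$. We first show that

$$\max_{y\in\mathcal Y_n}|\epsilon_y|\le e^{-cL}.\tag{6}$$

If $f(y)\ge n^{-1/4}$, then $|\epsilon_y|\le n^{-3/8}\log n$. Let $J=\lfloor c_0L\rfloor$, with $c_0$ so small that $3^J\le n^{1/8}$ and that this case includes all cells with $1\le k\le J$. For small $c_0$ it also includes $\emptyset$, for Poisson contacts and for callbacks with $\kappa\le J$.

It remains to treat the case $D>J$. We use the approximation of monomials of Newman and Rivlin (1976). On $[-1,1]$, the power $\xi^{k-1}$ is the expectation of the Chebyshev polynomial whose degree is the absolute value of a simple random walk after $k-1$ steps. Discard the degrees $\ge J$. The error is at most $2e^{-J^2/(2k)}$, and the absolute coefficients of the remaining polynomial sum to at most $3^J$. Taking $\xi=x/b$ and using (4), we get, for $J<k\le2L$,

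$$b^{-k}|m_k(\nu_s)|\le Ce^{-J^2/(4L)}+C3^Jn^{-3/8}\log n\le e^{-cL}.$$

Since $b^{-k}m_k(G_s)\ge e^{-o(L)}$, this proves (6) for the cells $(s,k)$. For the callback cell $\emptyset$ with $\kappa\le L$, sum these bounds over $\kappa<k\le2L$. The terms with $k>2L$ contribute $O(b^{2L})$, while $f(\emptyset)\ge b^Le^{-o(L)}$. This completes the proof of (6).

By (e), $N_y-nf(y)=\sqrt{nf(y)}\,Z_y+O_P(\log n)$ uniformly in $y$, and $|Z|=O_P(\sqrt{\log n})$. By (3), with probability tending to one the remote cells are empty and contribute $O(1/n)$ to $\tilde\ell$. The other cells contribute

$$\sum_y(N_y-nf(y))\log(1+\epsilon_y)+\sum_ynf(y)\{\log(1+\epsilon_y)-\epsilon_y\}.$$

By (6), this equals $\Psi_Z(\nu)+O_P(e^{-cL}\log^2n)$, which proves the first assertion. Both functions vanish at $\nu=0$ and equal $-(\frac12+o_P(1))\log^2n$ when $|u(\nu)|=\log n$. The second assertion follows by concavity. ∎

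The sets $U^\pm=\{u(\nu):\nu\text{ admissible},\ \pm t(\nu)\ge0\}$ are convex, and so is their union. They are closed by weak compactness. The next lemma uses only these properties.

**Lemma 7.** *Let $U^+,U^-$ be nonempty closed convex sets with a convex union. Define*

$$V^\pm(v)=\max_{u\in U^\pm}\{\langle v,u\rangle-|u|^2/2\},\qquad\Delta=V^+-V^-,\qquad\Lambda=\operatorname{sign}(\Delta)\sqrt{2|\Delta|}.$$

*Then $\Lambda$ is 1-Lipschitz. If $Z$ is centered normal with covariance at most the identity, then for $\tau>0$,*

$$P\bigl(\pm\tfrac12\{\Lambda(Z)-\Lambda(-Z)\}>\tau\bigr)\le1-\Phi(\tau).$$

*Proof.* The gradient of $V^\pm$ is the projection $u^\pm$ of $v$ on $U^\pm$. If $\Delta(v)\ge0$, then $u^+$ is the maximizer over the convex union. Strong concavity then gives $\Delta(v)\ge|u^+-u^-|^2/2$. The case $\Delta(v)\le0$ is symmetric. Hence $|\nabla\Delta|^2\le2|\Delta|$, so $|\nabla\Lambda|\le1$ wherever $\Lambda\ne0$. Being continuous, $\Lambda$ is 1-Lipschitz.

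The odd part of $\Lambda$ is also 1-Lipschitz, and it has median zero at $Z$. Since $Z$ is a linear contraction of a standard normal vector, (f) applies. ∎

### 4.4 The coverage of the interval

**Theorem 1.** *Consider the design of Example 2 or Example 3, censored or truncated, under Assumptions 1 and 2. For every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}P_G(\eta_G<\min\mathcal C_n)\le\alpha/2,\qquad\limsup_{n\to\infty}P_G(\eta_G>\max\mathcal C_n)\le\alpha/2.$$

*These bounds hold uniformly over the pairs $(\kappa,h)$ allowed by Assumption 2.*

*Proof.* Uniformity follows because $\kappa_n$ and $h_n$ are arbitrary sequences. If $\eta_G<\min\mathcal C_n$, then the maximum of $\tilde\ell$ over $t\ge0$ exceeds its maximum over $t\le0$ by at least $\tau^2/2$. By Lemma 6, this implies $\Lambda(Z)\ge\tau-o_P(1)$. The other endpoint is handled with $-\Lambda$. Passing to subsequences, we may assume that either $\kappa$ is a finite constant or $D\to\infty$.

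*Case 1: $\kappa$ is a finite constant.* The cell probabilities, as functions of $\theta$, are bounded and linearly independent in $L^2(G)$. Hence there is a linear map $v\mapsto\nu_v$ with

$$u(\nu_v)=v,\qquad|\nu_v|\le Cn^{-1/2}|v|\,G.\tag{7}$$

Write $t(\nu_v)$ as a nonnegative multiple of $\langle e,v\rangle$, where $e$ is a unit vector. With probability tending to one, the projection of $Z$ on the half-space $\langle e,\cdot\rangle\le0$ belongs to $U^-$. Since $V^+(Z)\le|Z|^2/2$, we then have $\Lambda(Z)\le\langle e,Z\rangle_+$. Likewise $-\Lambda(Z)\le\langle-e,Z\rangle_+$. This proves the theorem in Case 1.

*Case 2: $D\to\infty$.* We will show that

$$V^+(Z)-V^-(-Z)=o_P(1).\tag{8}$$

Since $Z$ and $-Z$ have the same law, (8) gives $\Delta(Z)+\Delta(-Z)=o_P(1)$. The signed square root is uniformly continuous, so $\Lambda(Z)+\Lambda(-Z)=o_P(1)$. The theorem then follows from Lemma 7.

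*Step 1: fitting the unconstrained directions.* Fix a large $A$; the constants below do not depend on it. In the notation of Lemma 5, let

$$\mathcal H_1=\Bigl\{\sum_{d_j>A}\alpha_je_j:\ \sum_{d_j>A}\alpha_jt(\nu^{(j)})=0\Bigr\},\qquad\mathcal H_3=\operatorname{span}\{e_j:d_j<1/A\}.$$

Let $\mathcal H_2$ be the orthogonal complement of their sum. By Lemma 5(i), $\dim\mathcal H_2\le C\log A$. Let $Z^{(i)}$ be the projection of $Z$ on $\mathcal H_i$, and define

$$\nu_Z=\sum_{d_j>A}\langle Z^{(1)},e_j\rangle\,\nu^{(j)},\qquad W=Z-u(\nu_Z),$$

$$\xi=C\sum_{d_j>A}|\langle Z^{(1)},e_j\rangle|\,d_j^{-\beta}+C\sum_{d_j<1/A}|\langle Z,e_j\rangle|\,d_j^\beta.$$

Both $\nu_Z$ and $W$ are linear in $Z$. By Lemma 5(i), $E\xi\le CA^{-\beta}$. By Lemma 5(ii) and (iii), we have $t(\nu_Z)=0$, $|\nu_Z|\le\xi G$, and, for every $\sigma$,

$$|\langle W,u(\sigma)\rangle|\le(|Z^{(2)}|+\xi)\,|u(\sigma)|+\xi\|\sigma\|.\tag{9}$$

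Moreover,

$$\Psi_Z(\nu_Z+\sigma)=\Psi_Z(\nu_Z)+\langle W,u(\sigma)\rangle-|u(\sigma)|^2/2,\tag{10}$$

and $\Psi_Z(\nu_Z)$ is an even function of $Z$.

We work on the event

$$\mathcal E_A=\{\xi\le A^{-\beta/2},\ \ |Z^{(2)}|\le\log A,\ \ |Z|\le(\log n)/4\}.$$

It is invariant under $Z\mapsto-Z$, and $\liminf_nP(\mathcal E_A)\to1$ as $A\to\infty$.

Let $\nu=\nu_Z+\sigma$ be admissible with $\Psi_Z(\nu)\ge\Psi_Z(\nu_Z)-\tau^2$. Then $|u(\nu)-Z|^2\le|W|^2+2\tau^2$ and $|W|\le|Z|+1$, so (4) applies to $\nu$ for large $n$. Together with (9) and (10), this gives

$$\|\sigma\|\le C,\qquad|u(\sigma)|\le C\log A,\qquad\sigma/(1+\xi)\text{ is admissible}.\tag{11}$$

The last assertion holds because $\nu_Z\le\xi G$.

*Step 2: reflecting the remainder.* Let $\nu_Z+\sigma$ attain $V^+(Z)$, so that $t(\sigma)\ge0$. Since $\nu_Z$ is a competitor, (11) holds. Apply Lemma 4 to $\sigma/(1+\xi)$, obtaining $\sigma'$, and let $\sigma''=(1-\xi)\sigma'$. Then

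$$G-\nu_Z+\sigma''=(\xi G-\nu_Z)+(1-\xi)(G+\sigma')\ge0,\qquad t(-\nu_Z+\sigma'')\le0.$$

Thus $-\nu_Z+\sigma''$ is a competitor for $V^-(-Z)$. Also $\|\sigma''\|\le C$ and $|u(\sigma+\sigma'')|\le C\xi\log A+o(1)$. Apply (10) at $Z$ and at $-Z$, and then use (9):

$$\begin{aligned}V^-(-Z)-V^+(Z)&\ge-\langle W,u(\sigma+\sigma'')\rangle+\tfrac12\bigl(|u(\sigma)|^2-|u(\sigma'')|^2\bigr)\\&\ge-CA^{-\beta/2}\log^2A-o(1).\end{aligned}$$

Starting instead from a maximizer for $V^-(-Z)$ gives the same lower bound for $V^+(Z)-V^-(-Z)$. Let $n\to\infty$ and then $A\to\infty$ to obtain (8). ∎

No smaller cutoff is valid for all $\kappa$. For callbacks with $\kappa=\infty$ and a fixed $h=h(X)$, the likelihood factors into a multinomial likelihood for $X$ and a variation-independent likelihood for $K$ given $X$. The classical Wilks theorem then gives equality in Theorem 1.

### 4.5 The length of the interval

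In this section the sample is censored. Following Donoho and Liu (1991), we measure difficulty by a modulus of continuity, taken here at $G$:

$$\omega_n^\pm(\tau)=\max\Bigl\{\pm(\eta_Q-\eta_G):\ n\sum_{y\in\mathcal Y}\frac{(f_Q(y)-f(y))^2}{f(y)}\le\tau^2\Bigr\},\qquad\omega_n=\omega_n^++\omega_n^-.$$

The maximum is over probability measures $Q$. These functions are concave in $\tau$, and $\omega_n(0)$ is the width of the identified set. Call a sequence of confidence sets $\mathcal C_n'$ *honest* if $\liminf_n\inf_QP_Q(\eta_Q\in\mathcal C_n')\ge1-\alpha$.

**Theorem 2.** *Under the conditions of Theorem 1, for censored samples,*

$$|\mathcal C_n|\le(1+o_P(1))\,\omega_n(\tau).$$

*Every honest sequence, even one designed to be short at this particular $G$, satisfies*

$$E_G|\mathcal C_n'|\ge(e_\alpha-o(1))\,\omega_n(\tau),\qquad e_\alpha=\int_0^1\Phi\bigl(\Phi^{-1}(1-\alpha)-v\tau\bigr)\,dv.$$

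*For $\alpha=0.05$, $e_\alpha=0.716\ldots>1/1.4$.*

The lower bound uses the method of Pratt (1961). The same constant appears in Armstrong and Kolesár (2018), for affine intervals in Gaussian models whose parameter set is assumed to be symmetric.

*Proof.* We first note that

$$\sigma\text{ admissible and }|u(\sigma)|\le\tau+o(1)\quad\Longrightarrow\quad\pm t(\sigma)\le(1+o(1))\,\omega_n^\pm(\tau).\tag{12}$$

Indeed, $G+\sigma$ has mass $M=1+O(n^{-1/2})$. The distribution $Q=(G+\sigma)/M$ has $\eta_Q-\eta_G=t(\sigma)/M$, and its $\chi^2$ divergence from $f$ is at most $M^{-2}\sum_{\mathcal Y}f_\sigma^2/f$. Now (12) follows from (3), (4) and the concavity of $\omega_n^\pm$.

Let $G+\nu^+$ and $G+\nu^-$ be distributions in the likelihood region that give the upper and lower endpoints of $\mathcal C_n$. Then $|\mathcal C_n|=t(\nu^+)-t(\nu^-)$. By Lemma 6, $\Psi_Z(\nu^\pm)\ge\max\Psi_Z-\tau^2/2-o_P(1)$. Let $\hat u$ be the projection of $Z$ on $U^+\cup U^-$. Strong concavity gives

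$$|u(\nu^\pm)-\hat u|\le\tau+o_P(1).\tag{13}$$

In Case 1 of the preceding proof, take $\nu_Z$ from (7) and $\xi=Cn^{-1/2}|Z|$. With probability tending to one, $\hat u=Z$. Applying (12) to the admissible measures $(\nu^\pm-\nu_Z)/(1+\xi)$ and adding gives the upper bound.

In Case 2, work on $\mathcal E_A$ and put $\sigma^\pm=(\nu^\pm-\nu_Z)/(1+\xi)$. With probability tending to one, (11) allows us to apply Lemma 4 to $\sigma^-$, obtaining $\sigma'$ and $\gamma$. The measure $\sigma=(\gamma\sigma^++\sigma')/2$ is admissible. By (13), it satisfies

$$|u(\sigma)|\le\tau+o_P(1),\qquad t(\sigma)=\frac{\gamma\,|\mathcal C_n|}{2(1+\xi)}.$$

By (12), $|\mathcal C_n|\le2(1+\xi)(1+o_P(1))\,\omega_n^+(\tau)$. Reflecting $\sigma^+$ instead gives the same bound with $\omega_n^-$. Average the two bounds and let $A\to\infty$.

For the lower bound, let $Q$ attain $\omega_n^\pm(\tau)$, and put $Q_v=(1-v)G+vQ$ for $v\in[0,1]$. By Lemma 6, along subsequences, $\ell(Q_v)-\ell(G)$ is asymptotically $N(-d^2/2,d^2)$ under $G$, for some $d\le v\tau$. The event $\eta_{Q_v}\notin\mathcal C_n'$ is a test of $Q_v$ with asymptotic level at most $\alpha$. By the Neyman–Pearson lemma,

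$$P_G\bigl(\eta_G\pm v\,\omega_n^\pm(\tau)\in\mathcal C_n'\bigr)\ge\Phi\bigl(\Phi^{-1}(1-\alpha)-v\tau\bigr)-o(1).$$

Since $E_G|\mathcal C_n'|=\int P_G(\eta'\in\mathcal C_n')\,d\eta'$, Fatou's lemma completes the proof. ∎

Every $\eta_{\hat G}$ lies in $\mathcal C_n$ for every $\tau$, and $\omega_n(\tau)\le\tau\omega_n(1)$ for $\tau\ge1$. Theorems 1 and 2 therefore give

$$\sup_{\hat G\text{ an SPMLE}}|\eta_{\hat G}-\eta_G|=O_P(\omega_n(1)).$$

This is the rate of the local two-point lower bound, and it holds whether or not the SPMLE is unique.

The next proposition shows the range of rates that the theorems cover. Its upper bounds use the familiar Chebyshev extrapolation; compare Wu and Yang (2019). Let $\rho_*\in(0,1)$ be the value of $|\zeta|$ at $z=x_*$.

**Proposition 1.** *Let $h$ be a fixed nonconstant function of $X$, and allow the constants to depend on it. For callbacks,*

$$c\rho_*^\kappa\le\omega_n(0)\le C\rho_*^\kappa,\qquad\omega_n(\tau)\le C(\tau n^{-1/2}+b^\kappa).$$

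*For Poisson contacts and $\tau>0$, $\ \omega_n(\tau)=\rho_*^{(1+o(1))\log n/\log\log n}$.*

*Proof.* For the lower bounds, take $w$ as in Lemma 2 for the measures $\psi G_s$, and let $O$ be the outer function with modulus $w$. By (c), $\zeta^JO(\zeta)=H_\mu(\zeta)$ for a signed measure $\mu$ with $|\mu|\le\psi G_s$ for all $s$. Then $F_\mu$ has a zero of order $J+1$ at infinity, and $|F_\mu(x_*)|=c\rho_*^J$.

Add $\mu/\psi$ to one category of $G$, and subtract it from a category with a different value of $h$. This leaves the cell $\emptyset$ and all cells with $1\le k\le J$ unchanged. For callbacks take $J=\kappa$; the mass moved is $F_\mu(1)$. For Poisson contacts take $J=\lceil(1+\epsilon)\log n/\log\log n\rceil$. The $\chi^2$ divergence is then at most $\sum_{k>J}C^k/k!=o(1/n)$, and the mass moved is $-F_\mu(0)+o(n^{-1/2})$.

For the upper bounds, let $\nu=Q-G$ with $Q$ as in the definition of $\omega_n^\pm(\tau)$. The respondents contribute $O(\tau n^{-1/2})$ to $\eta_Q-\eta_G$, so it is enough to bound $f_\nu(s,0)$. For callbacks, this is at most $b^\kappa$ in absolute value.

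Let $P_J$ be the Chebyshev polynomial of $I$, scaled so that $P_J(x_*)=1$. Then $|P_J|\le2\rho_*^J$ on $I$. For callbacks, $1-P_\kappa$ is a linear combination of the $P(k\mid x)$, $1\le k\le\kappa$. When $\tau=0$, this gives $f_\nu(s,0)=\nu_s(I)=\int P_\kappa\,d\nu_s=O(\rho_*^\kappa)$.

For Poisson contacts, $e^{-x}(1-P_J)$ is a combination of $x^ke^{-x}$, $1\le k\le J$, with coefficients at most $C^J$. Hence $|f_\nu(s,0)|\le C\rho_*^J+C^J\tau(J!/n)^{1/2}$. Take $J=\lfloor(1-\epsilon)\log n/\log\log n\rfloor$. ∎

For example, suppose that the probability of answering a call ranges over $[\pi_0,1]$. Then $\rho_*=(1-\sqrt{\pi_0})/(1+\sqrt{\pi_0})$. With $\pi_0=0.1$, the nonresponse rate decays roughly like $0.9^\kappa$, while the identified set shrinks like $0.52^\kappa$.

### 4.6 Mixing distributions on the boundary

Assumption 1 cannot be dropped, even when the answers are in fact missing completely at random.

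**Example 4.** Consider truncated callbacks with $\kappa=2$ and categories $0,1,\dots,m$. Under $G$, every unit has $x=b$, and the categories have probabilities $p_0=1/2$ and $p_s=1/(2m)$ for $s\ge1$. Let $h=1\{X\ge1\}$. We show that, for every fixed cutoff $\tau$,

$$\lim_{m\to\infty}\limsup_{n\to\infty}P_G(\eta_G\in\mathcal C_n)=0.$$

For fixed $m$ there are finitely many cells, all of positive probability, so Lemma 6 still holds. Orthonormal coordinates for $u(\nu)$ are

$$u_s'=\sqrt{\frac n{p_s}}\,\{f_\nu(s,1)+f_\nu(s,2)\},\qquad u_s''=\sqrt{\frac n{bp_s}}\,\{bf_\nu(s,1)-f_\nu(s,2)\}.$$

On bounded sets and for large $n$, the only constraints are $u_s''\ge0$. Hence, with probability tending to one, the projection $\hat u$ of $Z$ has coordinates $Z_s'$ and $(Z_s'')_+$. The $Z_s''$ are independent standard normal variables.

On $I$, the difference $(1-x^2)-(1-b^2)$ lies between $b$ and $2b/(1-b)$ times $(b-x)(1-x)$. Integrate these bounds against each $G_s+\nu_s$. The condition $t(\nu)\ge0$ says that the categories $s\ge1$ have at least as much mass as category 0, and so it implies

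$$\frac1{\sqrt m}\sum_{s\ge1}\bigl(u_s'-b^{3/2}u_s''\bigr)-u_0'+\frac{2b^{3/2}}{1-b}\,u_0''\ge0.$$

The norm of this linear form is bounded in $m$. Its value at $\hat u$ is $-b^{3/2}\sqrt{m/(2\pi)}+O_P(1)$. Thus $\hat u$ is at distance at least $c\sqrt m$ from $U^+$, with probability tending to one as $m\to\infty$. By strong concavity, $V^-(Z)-V^+(Z)\ge cm$, and $\mathcal C_n$ lies entirely below $\eta_G$.

On the other hand, Szegő's condition is preserved when any positive measure is added. It can therefore be enforced by randomization.

**Corollary 1.** *Let $G$ be any distribution on $\Theta$. Let $G^0$ be a known distribution satisfying Assumptions 1 and 2, and fix $\epsilon\in(0,1)$. In a censored sample, replace each record independently, with probability $\epsilon$, by a record simulated from $G^0$. Let $\mathcal C_n^\epsilon$ be the interval (1) computed from the resulting data. Then*

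$$\liminf_{n\to\infty}P_G\Bigl(\eta_G\in\frac{\mathcal C_n^\epsilon-\epsilon\,\eta_{G^0}}{1-\epsilon}\Bigr)\ge1-\alpha.$$

*Proof.* The new records are a censored sample from $(1-\epsilon)G+\epsilon G^0$. This distribution satisfies Assumption 1, and Assumption 2 with $\epsilon v_0$ in place of $v_0$. Its parameter is $(1-\epsilon)\eta_G+\epsilon\eta_{G^0}$. Apply Theorem 1. ∎

## 5 Future work on uniformity and on richer designs

The coverage statements above are uniform in the number of callbacks but pointwise in $G$. In particular, we do not claim that $\mathcal C_n$ is honest, and Example 4 shows that in general it is not. A rate in Szegő's theorem should give a rate in Lemma 1, and with it uniformity over suitable classes of $G$.

We assumed that the propensity to respond is bounded away from zero, so that $x_*\notin I$. When $x_*$ is an endpoint of $I$, the multiplier of Lemma 1 gives no control over the missing mass, and a different argument is needed.

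We also assumed one answer for each unit. In the stratified designs of Greenshtein and Ritov, a stratum supplies several answers, and the latent variable is two-dimensional. With a fixed number of subjects per stratum, the elementary argument of Case 1 applies whenever the cell probabilities are linearly independent in $L^2(G)$. With a Poisson or growing number of subjects, the validity of (1) remains open. Our proof uses the Fejér–Riesz factorization, which has no direct analogue in two variables.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* 29, 1699–1731.

Batlle, P., Patil, P., Stanley, M., Owhadi, H. and Kuusela, M. (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture. arXiv:2310.02461.

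Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Chen, X., Christensen, T. M. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* 86, 1965–2018.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Duren, P. L. (1970). *Theory of $H^p$ Spaces.* Academic Press.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39, 42–47.

Greenshtein, E. and Itskov, T. (2018). Application of non-parametric empirical Bayes to treatment of non-response. *Statistica Sinica* 28, 2189–2208.

Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

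Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117, 1149–1166.

Kisliakov, S. V. (1999). Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.* 13, 102–140.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Krein, M. G. and Nudelman, A. A. (1977). *The Markov Moment Problem and Extremal Problems.* American Mathematical Society.

Lambert, D. and Tierney, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. *Ann. Statist.* 12, 1388–1399.

Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications.* IMS.

Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. *Ann. Statist.* 35, 917–930.

Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood ratio inference. *Ann. Statist.* 25, 1471–1509.

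Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Math.* 14, 451–455.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory.* American Mathematical Society.

Wang, J.-P. Z. and Lindsay, B. G. (2005). A penalized nonparametric maximum likelihood approach to species richness estimation. *J. Amer. Statist. Assoc.* 100, 942–959.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
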